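\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\umin}{u_{min}}
\newcommand{\umax}{u_{max}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Attainable Targets in the Nonlocal-to-Local Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which terminal profiles a nonlocal traffic conservation law, controlled by its initial datum, can attain as the width $H$ of the kernel tends to zero. The speed is strictly decreasing, the kernel is one-sided and dominated by its derivative, and the controls take values in a fixed range away from vacuum. We prove that targets attained up to exponentially small errors have a one-sided unique continuation property. If the speed is smooth and the derivative of the kernel has bounded variation, an optimal tracking error smaller than every power of $H$ forces the target to be $C^\infty$. The converse holds for targets that satisfy the range constraint and Ole\u{\i}nik's inequality strictly. For the exponential kernel and the speed $1-u$, a profile lying strictly inside the admissible range is attained exactly, at some fixed time and for all small $H$, if and only if it has a bounded holomorphic extension to a strip.

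\medskip
\noindent\textbf{MSC 2020:} 35L65, 49J20, 93B03, 35B60.
\end{abstract}

\section{Introduction}
This work studies the profiles that a nonlocal conservation law with a short interaction range can produce at a time $T>0$. We consider the traffic model
\begin{equation}\label{eq:nonlocal}
\begin{cases}
\partial_t u_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\\
u_H(0,\cdot)=u_o,
\end{cases}
\end{equation}
where $v$ is decreasing, $\eta$ is a probability density supported in $]-\infty,0]$, and $\eta_H(x)=\frac1H\eta(\frac xH)$. Its local counterpart is
\begin{equation}\label{eq:local}
\partial_t u+\partial_x f(u)=0,\qquad f(u):=u\,v(u).
\end{equation}
Convergence to the entropy solution of \eqref{eq:local} as $H\to0^+$ is proved for the exponential kernel in \cite{BS,CCDKP} and for wider classes of kernels in \cite{CCMS21,CCMS23}. In \cite{KP}, weak convergence for general monotone kernels is obtained from the Hamilton--Jacobi equation for the primitive of $u_H$.

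Friedrich, Herty and Nocita \cite{FHN} apply this limit to problems in which $u_o$ is a control. They show by $\Gamma$-convergence that nonlocal minimizers accumulate at local ones. Keimer, Pflug and Rodestock \cite{KPR} extend the result to the case where $v$ is also optimized. A basic problem in both papers is terminal tracking. Given a bounded interval $I=\,]x_1,x_2[$ and a target $u_d\in L^1(I)$, we write its optimal value as
\begin{equation}\label{eq:value}
m_H(u_d):=\inf_{u_o\in\Uad}\|u_H(T)-u_d\|_{L^1(I)},\qquad
\Uad:=\{u_o\in L^\infty(\R):\umin\le u_o\le\umax\}.
\end{equation}
The convergence results in \cite{FHN,KPR} are qualitative. Error estimates such as the one of order $\sqrt H$ in \cite{CCMS23} compare the two equations for the same datum, whereas in \eqref{eq:value} the datum may adapt to $H$. We address the following question, which does not seem to have been considered.
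\begin{quote}
\emph{If the local law attains a target, does the nonlocal law attain it for all small $H$? If not, what determines the size of $m_H(u_d)$?}
\end{quote}

Neither equation suggests that the answer should involve high regularity. For uniformly concave $f$, the profiles attained by \eqref{eq:local} are those satisfying Ole\u{\i}nik's inequality $T\,\partial_x f'(u_d)\le1$, see \cite{AGG,CP}. They may have corners and shocks. For fixed $H$, equation \eqref{eq:nonlocal} transports the singularities of $u_o$ and does not remove them. Exact boundary controllability for a fixed kernel is studied in \cite{BCDKP} through the backward problem. The following heuristic computation indicates what changes when $H$ varies.

\begin{example}\label{ex:linear}
Let $v(u)=1-u$ and $\eta(x)=e^x\chi_{]-\infty,0]}(x)$, and linearize \eqref{eq:nonlocal} at a constant $\bar u>0$. In time $T$, the amplitude of the mode $e^{i\xi x}$ is multiplied by
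\[
\exp\Big(-\bar u\,T\,\frac{H\xi^2}{1+H^2\xi^2}\Big).
\]
This factor is at least $e^{-\bar uT/H}$ for all $\xi$, and it tends to $1$ as $H\to0^+$ for fixed $\xi$. For $H=1/|\xi|$, however, it equals $e^{-\bar uT|\xi|/2}$. A profile produced by bounded data for every small $H$ should therefore have an exponentially decaying spectrum.
\end{example}

This reasoning does not apply to the nonlinear equation, which creates frequencies of order $1/H$ whenever a shock forms. We show that a rigidity of this kind holds nevertheless, with no smallness or regularity assumption on the controls.

Our first aim is to treat the kernels of \cite{CCMS21,FHN}, with $\umin>0$. Theorem \ref{thm:uc} concerns two targets whose optimal values are exponentially small along the same sequence $H_n\to0$. If they agree on a subinterval of $I$, then they agree everywhere to its left in $I$. In particular, a nontrivial perturbation of a constant state with compact support in $I$ is unattainable for all small $H$, however small and smooth it is. Theorem \ref{thm:smooth} assumes in addition that $v\in C^\infty$ and $\eta'\in BV$. It states that $m_H(u_d)=O(H^s)$ with $s>j+1$ forces $u_d\in C^j$. Conversely, if $u_d\in C^\infty$ satisfies the range constraint and Ole\u{\i}nik's inequality strictly, then $m_H(u_d)=O(H^s)$ for every $s$.

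Our second aim is exact attainability. For analytic $v$, Theorem \ref{thm:suff} shows that profiles which are bounded and holomorphic in a strip, and lie strictly inside the admissible range, are attained in short time for every $H$. For the speed and kernel of Example \ref{ex:linear}, Theorem \ref{thm:nec} gives a converse, which also allows vacuum: if $m_H(u_d)$ is exponentially small, then $u_d$ is analytic on an open set and vanishes elsewhere in $I$. These two results lead to the characterization in Theorem \ref{thm:char}. We do not prove the necessity of analyticity for other speeds or kernels.

\section{General theory and Lagrangian formulation}
Fix $0\le\umin<\umax$. The following hypotheses are in force throughout. They are implied by those of \cite[Section 2]{FHN}.
\begin{itemize}
\item[$\bm{(v)}$] $v\in C^2(\R)$, and $v'\le-\delta$ on $[0,\umax]$ for some $\delta>0$.
\item[$\bm{(\eta)}$] $\eta\ge0$ has unit integral, vanishes on $]0,+\infty[$ and is Lipschitz continuous on $]-\infty,0]$. For some $D>0$, we have $\eta\le D\eta'$ a.e. on $]-\infty,0[$.
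\end{itemize}
For $x\ge0$ set $\gamma(x):=\eta(-x)$ and $\gamma_H(x):=\eta_H(-x)$. Then $\gamma'\le0$ and $\gamma(x)\le\gamma(0)e^{-x/D}$. The letter $C$ denotes constants that do not depend on $H$ or on the control.

\begin{theorem}[\cite{CDKP}; see also {\cite[Theorem 2.2]{KP}} and {\cite[Theorem 2.4]{KPR}}]\label{thm:wp}
For all $H,T>0$ and $u_o\in\Uad$, problem \eqref{eq:nonlocal} has a unique bounded weak solution $u_H\in C^0([0,T];L^1_{loc}(\R))$, and $\umin\le u_H\le\umax$. The field $v(u_H*\eta_H)$ is Lipschitz continuous, and its flow carries the measure $u_o\dd x$ to $u_H(t)\dd x$.
\end{theorem}

The admissible sets of \cite{FHN} also involve a one-sided Lipschitz bound or a total variation bound. Such constraints increase the infimum in \eqref{eq:value}, so our necessary conditions remain valid when they are added.

In the rest of this section let $\umin>0$. Denote by $\mathcal X$ the convex set of maps $X:\R\to\R$ whose difference quotients lie in $[1/\umax,1/\umin]$. Let $X(T,\cdot)$ be the inverse of a primitive of $u_H(T)$, and let $t\mapsto X(t,z)$ follow the flow of Theorem \ref{thm:wp}. The mass between $X(t,z)$ and $X(t,z+\zeta)$ is then $\zeta$ at all times. Hence $X(t)\in\mathcal X$, $\partial_zX=1/u_H(t,X)$, and
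\begin{equation}\label{eq:lagr}
\partial_tX=v(W[X]),\qquad W[X](z):=\int_0^\infty\gamma_H\big(X(z+\zeta)-X(z)\big)\dd\zeta.
\end{equation}
Every element of $\mathcal X$ is the initial value of such a map, and $\umin\le W[X]\le\umax$ for all $X\in\mathcal X$.

The next two lemmas are a quantitative Lagrangian form of the monotonicity of the equation for the primitive, which is the property used in \cite{KP}.

\begin{lemma}\label{lem:diff}
Let $\lambda:=1/(2D\umax)$. There are $C_0,\kappa>0$, independent of $H$, with the following property. For all $X,\tilde X\in\mathcal X$ there is a function $a\ge0$ such that
\begin{equation}\label{eq:L}
v(W[X])-v(W[\tilde X])=\mathcal L(X-\tilde X),\qquad
\mathcal L\varphi(z):=\int_0^\infty a(z,\zeta)\big(\varphi(z+\zeta)-\varphi(z)\big)\dd\zeta,
\end{equation}
and, for every $z$,
\begin{equation}\label{eq:a}
\int_0^\infty a(z,\zeta)\,e^{\lambda\zeta/H}\dd\zeta\le\frac{C_0}H,\qquad
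\int_0^\infty a(z,\zeta)\big(1-e^{-\lambda\zeta/H}\big)\dd\zeta\ge\frac\kappa H.
\end{equation}
\end{lemma}

\begin{proof}
Put $X_s:=(1-s)\tilde X+sX\in\mathcal X$. By the mean value theorem, \eqref{eq:L} holds with
\[
a(z,\zeta):=v'(\bar w(z))\int_0^1\gamma_H'\big(X_s(z+\zeta)-X_s(z)\big)\dd s
\]
for some $\bar w(z)\in[\umin,\umax]$. For fixed $s$ and $z$, substitute $x=(X_s(z+\zeta)-X_s(z))/H$. Both $\zeta/x$ and $\mathrm d\zeta/\mathrm dx$ lie in $[H\umin,H\umax]$. This gives \eqref{eq:a} with
\[
C_0:=\umax\max_{[0,\umax]}|v'|\int_0^\infty|\gamma'(x)|e^{x/(2D)}\dd x,\qquad
\kappa:=\delta\,\umin\int_0^\infty|\gamma'(x)|\big(1-e^{-\lambda\umin x}\big)\dd x.
\]
An integration by parts and the decay of $\gamma$ show that $C_0$ is finite.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $X(t),\tilde X(t)\in\mathcal X$ be of class $C^1$ in $t\in[t_0,T]$ for each $z$. Assume that $X$ solves \eqref{eq:lagr} and that $|\partial_t\tilde X-v(W[\tilde X])|\le r$. For $A_0,A_+,A_-\ge0$ set
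\[
\psi(t,z):=A_0+r(t-t_0)+A_+e^{(\lambda z+C_0(t-t_0))/H}+A_-e^{-(\lambda z+\kappa(t-t_0))/H}.
\]
If $|X-\tilde X|\le\psi$ at time $t_0$, then $|X-\tilde X|\le\psi$ on $[t_0,T]\times\R$.
\end{lemma}

\begin{proof}
Let $d:=X-\tilde X$, and let $\mathcal L$ be given by Lemma \ref{lem:diff} at each time. We have $|\partial_td-\mathcal Ld|\le r$, and \eqref{eq:a} gives $\partial_t\psi\ge\mathcal L\psi+r$. The function $\varphi:=(d-\psi)_+$ grows at most linearly in $z$. Where it is positive, it satisfies
\[
\partial_t\varphi(t,z)\le\int_0^\infty a(t,z,\zeta)\,\varphi(t,z+\zeta)\dd\zeta.
\]
Since $\cosh(\lambda(z+\zeta)/H)\le e^{\lambda\zeta/H}\cosh(\lambda z/H)$, the bounded function $E(t):=\sup_z\varphi(t,z)/\cosh(\lambda z/H)$ obeys $E(t)\le\frac{C_0}H\int_{t_0}^tE$. Hence $E=0$. The same argument applies to $-d$.
\end{proof}

\section{Optimal values in the \emph{nonlocal-to-local} limit}
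This section relates the decay of $m_H(u_d)$ to the structure of $u_d$, for general kernels and for controls away from vacuum.

\subsection{Unique continuation}

\begin{theorem}[Unique continuation]\label{thm:uc}
Let $\umin>0$ and $u_d,\tilde u_d\in L^1(I)$. Assume that, for some $c>0$ and some sequence $H_n\to0^+$,
\[
m_{H_n}(u_d)+m_{H_n}(\tilde u_d)\le e^{-c/H_n}.
\]
If $u_d=\tilde u_d$ a.e. on a nonempty interval $]p,q[\,\subset I$, then $u_d=\tilde u_d$ a.e. on $]x_1,q[$.
\end{theorem}

The proof compares two domains of dependence. Drivers look only ahead, so the final positions of the vehicles with labels $z\ge0$ determine their whole past. For small $H$, waves move backwards through the traffic at a positive speed. That past therefore also determines the final positions of some vehicles with $z<0$.

\begin{proof}
Both targets are $L^1$ limits of terminal states, so they take values in $[\umin,\umax]$. Take $p\ge x_1$ as small as possible, and suppose that $p>x_1$. Let $X_d,\tilde X_d$ be the inverses of $\int_p^xu_d$ and $\int_p^x\tilde u_d$. Fix $\ell>0$ such that both are defined on $[-\ell,\ell]$ and they agree on $[0,\ell]$.

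For $H=H_n$ with $n$ large, choose controls whose errors are at most $2e^{-c/H}$. Let $X,\tilde X$ be the corresponding solutions of \eqref{eq:lagr}, with $X(T,0)=\tilde X(T,0)=p$, and put $d:=X-\tilde X$. Then
\begin{equation}\label{eq:final}
\big|d(T,z)-(X_d-\tilde X_d)(z)\big|\le Ce^{-c/H}\ \text{ for }|z|\le\ell,\qquad
|d(T,z)|\le C|z|\ \text{ for }z\in\R.
\end{equation}

\noindent\textbf{Backward estimate.}
Let $P(t):=\sup_{z\ge0}e^{-\lambda z/H}|d(t,z)|$ and $c_1:=\min\{c,\lambda\ell\}$. By \eqref{eq:final}, $P(T)\le Ce^{-c_1/H}$. The equation $\partial_td=\mathcal Ld$ at a label $z$ involves only labels to its right. Hence \eqref{eq:a} gives
\[
P(t)\le P(T)+\frac{2C_0}H\int_t^TP(s)\dd s.
\]
With $\tau:=\min\{T,c_1/(4C_0)\}$, Gronwall's lemma yields $P(T-\tau)\le Ce^{-c_1/(2H)}$.

\noindent\textbf{Forward estimate.}
For $z<0$ we have $|d(T-\tau,z)|\le P(T-\tau)+C|z|\le Ce^{-\lambda z/H}$. Therefore
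\[
|d(T-\tau,z)|\le Ce^{-c_1/(2H)}e^{\lambda z/H}+Ce^{-\lambda z/H}\qquad\text{for all }z\in\R.
\]
Lemma \ref{lem:comp} with $t_0=T-\tau$ gives
\[
|d(T,z)|\le Ce^{-c_1/(4H)}+Ce^{-(\lambda z+\kappa\tau)/H}\qquad\text{for }z\le0.
\]
The right-hand side tends to zero when $z>-\kappa\tau/\lambda$. By \eqref{eq:final}, $X_d=\tilde X_d$ on a left neighbourhood of $0$. Thus $u_d=\tilde u_d$ a.e. on a left neighbourhood of $p$, which contradicts the choice of $p$.
\end{proof}

\begin{corollary}\label{cor:const}
Let $\umin>0$. Assume that $u_d$ is constant on a nonempty interval $]p,q[\,\subset I$ but is not a.e. constant on $]x_1,q[$. Then, for every $c>0$, we have $m_H(u_d)>e^{-c/H}$ for all sufficiently small $H$.
\end{corollary}

\begin{proof}
Otherwise $m_{H_n}(u_d)\le e^{-c/H_n}$ along a sequence, and the constant lies in $[\umin,\umax]$. Constants solve \eqref{eq:nonlocal}, so Theorem \ref{thm:uc} applies with $\tilde u_d$ equal to this constant and gives a contradiction.
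\end{proof}

The reference solution in \cite[Section 5.1]{FHN} is a bump on a constant background. Its final profile, used as a terminal target on $]-1,1[$, is attained by the local law and falls under Corollary \ref{cor:const}.

\subsection{Algebraic rates and smoothness}
We first show that terminal states are exponentially close to functions that are smooth on the scale $H$.

\begin{proposition}\label{prop:smoothing}
Let $\umin>0$, $v\in C^\infty$ and $\eta'\in BV(]-\infty,0[)$. For every $k\ge1$ there are $C_k,c_k>0$ such that the following holds for all $H\in\,]0,1]$ and $u_o\in\Uad$. If $N_H$ is a primitive of $u_H(T)$, there is $\tilde N_H\in C^k(\R)$ with
\begin{equation}\label{eq:smoothing}
\|N_H-\tilde N_H\|_{L^\infty(\R)}\le C_ke^{-c_k/H},\qquad
\|\partial_x^k\tilde N_H\|_{L^\infty(\R)}\le C_kH^{1-k}.
\end{equation}
Moreover, if $\|u_o'\|_{L^\infty}\le1/H$, then $\|\partial_xu_H(T)\|_{L^\infty}\le C/H$.
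\end{proposition}

\begin{proof}
Replacing $X(t,z)$ by $X(Ht,Hz)/H$, we may take $H=1$, with final time $t_*:=T/H$. Write $u$ for the rescaled solution, and set
\[
w:=u*\eta,\qquad \omega(t,x):=\int_0^\infty|\gamma'(s)|\,u(t,x+s)\dd s\ge\gamma(0)\,\umin.
\]
Then $\partial_xw=\omega-\gamma(0)u$. Differentiating \eqref{eq:lagr}, we find that $y:=\partial_zX$ solves, for a.e. $z$,
\begin{equation}\label{eq:y}
\partial_ty=-\alpha y+\beta,\qquad
\alpha:=-\big(v'(w)\,\omega\big)(t,X),\qquad \beta:=-\gamma(0)\,v'(w(t,X)).
\end{equation}
Here $\alpha\ge\alpha_0:=\delta\gamma(0)\umin>0$.

\noindent\textbf{Smooth data.}
Let $M_k(t):=\|y(t)\|_{W^{k,\infty}}$. We claim that there is $n_k\ge1$ such that, for $A\ge1$ and all $t\ge0$,
\begin{equation}\label{eq:Mk}
M_k(0)\le A\quad\Longrightarrow\quad M_k(t)\le C_k\big(1+A^{n_k}e^{-\alpha_0t/2}\big).
\end{equation}
For $k=0$ this is the maximum principle. Assume it for $k-1$. Since $u(t,X)=1/y$ and $\partial_x=y^{-1}\partial_z$, the norm of $u(t)$ in $W^{k-1,\infty}$ is bounded by a polynomial in $M_{k-1}(t)$. The functions $\gamma$ and $\gamma'$, extended by zero, belong to $L^1\cap BV$, so $w$ and $\omega$ gain one derivative. Using $\partial_z=y\,\partial_x$, we obtain for some $n$
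\[
\|\alpha(t)\|_{W^{k,\infty}}+\|\beta(t)\|_{W^{k,\infty}}\le C(1+M_{k-1}(t))^n.
\]
The variation of constants formula for \eqref{eq:y} now shows that $y(t)\in W^{k,\infty}$. Differentiate \eqref{eq:y} $k$ times. Apart from $-\alpha\,\partial_z^ky$, all terms on the right are bounded by $C(1+M_{k-1})^{n+1}$. Thus
\[
\|\partial_z^ky(t)\|_{L^\infty}\le Ae^{-\alpha_0t}
+C\int_0^te^{-\alpha_0(t-s)}\big(1+A^{(n+1)n_{k-1}}e^{-\alpha_0s/2}\big)\dd s,
\]
which proves \eqref{eq:Mk}. The case $k=1$, with $A$ a fixed constant, gives the last assertion of the proposition.

\noindent\textbf{General data.}
Let $\tilde X(0)\in\mathcal X$ be a mollification of $X(0)$ on a scale $h\le1$, and let $\tilde X$ be the corresponding solution of \eqref{eq:lagr}. By Lemma \ref{lem:comp}, $|X-\tilde X|\le Ch$ at all times. Estimate \eqref{eq:Mk} applies to $\tilde X$ with $A=Ch^{-k}$. The choice $h:=\exp(-\alpha_0t_*/(2kn_k))$ gives $\|\partial_z\tilde X(t_*)\|_{W^{k,\infty}}\le C$. Passing to the inverse functions and undoing the scaling, we obtain \eqref{eq:smoothing}.
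\end{proof}

The hypothesis $\eta'\in BV$ holds for the exponential kernel and for the linear kernel used in the simulations of \cite{FHN}. The next result has the form of the inverse and direct theorems of Bernstein and Jackson in approximation theory. Part (i) uses Bernstein's telescoping argument, see \cite[Chapter 7]{DL}.

\begin{theorem}[Rates and smoothness]\label{thm:smooth}
Let $\umin>0$, $v\in C^\infty$ and $\eta'\in BV(]-\infty,0[)$.
\begin{itemize}
\item[(i)] Let $j\ge0$ be an integer. If $m_H(u_d)=O(H^s)$ as $H\to0^+$ for some $s>j+1$, then $u_d\in C^j(\bar I)$.
\item[(ii)] If $u_d\in C^\infty(\bar I)$ and
\begin{equation}\label{eq:strict}
\umin<u_d<\umax,\qquad T\,\partial_xf'(u_d)<1\qquad\text{on }\bar I,
\end{equation}
then $m_H(u_d)=O(H^s)$ for every $s>0$.
\end{itemize}
In particular, for $u_d\in C^1(\bar I)$ satisfying \eqref{eq:strict}, the optimal value decays faster than every power of $H$ if and only if $u_d\in C^\infty(\bar I)$.
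\end{theorem}

\begin{proof}
\textbf{Proof of (i).}
Let $N_d$ be a primitive of $u_d$, put $i:=j+1$, and fix $k>i$. Apply Proposition \ref{prop:smoothing} to controls with error $O(H^s)$. We obtain functions $\tilde N_H$ with $|N_d-\tilde N_H|\le CH^s$ on $I$ and $|\partial_x^k\tilde N_H|\le CH^{1-k}$. For $\varphi_H:=\tilde N_H-\tilde N_{H/2}$, the interpolation inequality in $L^\infty(I)$ gives
\[
\|\partial_x^i\varphi_H\|\le C\big(\|\varphi_H\|+\|\varphi_H\|^{1-i/k}\|\partial_x^k\varphi_H\|^{i/k}\big)\le CH^{\,s-i-(s-1)i/k}.
\]
The exponent is positive for large $k$. Summing over $H=2^{-n}$, we see that $\tilde N_{2^{-n}}$ converges in $C^i(\bar I)$. Its limit is $N_d$.

\noindent\textbf{Proof of (ii).}
Extend $u_d$ smoothly to a slightly larger interval on which \eqref{eq:strict} holds. Compose it with a smooth map from $\R$ into that interval which is the identity on $\bar I$, has derivative in $[0,1]$, and is constant near $\pm\infty$. We may thus assume that $u_d\in C^\infty(\R)$ is constant near $\pm\infty$ and satisfies \eqref{eq:strict} uniformly on $\R$.

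The maps $x\mapsto x-(T-t)f'(u_d(x))$ are diffeomorphisms for $t\in[0,T]$. Hence \eqref{eq:local} has a smooth solution $u$ on $[0,T]\times\R$ with $u(T)=u_d$ and with the same range as $u_d$. Let $N_0$ satisfy $\partial_xN_0=u$ and $\partial_tN_0=-f(u)$. For $n\ge2$ we look for
\[
\tilde N:=\sum_{j=0}^{n-1}H^jN_j,\qquad \tilde u:=\partial_x\tilde N,
\]
such that the residual
\[
R:=\partial_t\tilde N+\tilde u\;v\Big(\int_0^\infty\gamma(\sigma)\,\tilde u(t,x+H\sigma)\dd\sigma\Big)
\]
is small. All moments of $\gamma$ are finite, so $R$ is smooth in $H$. It vanishes at $H=0$. For $1\le j<n$, its $j$-th Taylor coefficient has the form
\[
\partial_tN_j+f'(u)\,\partial_xN_j-F_j,
\]
where $F_j$ depends only on $N_0,\dots,N_{j-1}$. We cancel these coefficients in turn by solving linear transport equations with $N_j(T)=0$. By induction, $F_j$ and $N_j$ are smooth and vanish for large $|x|$ when $j\ge1$. Taylor's formula gives $|R|\le CH^n$ on $[0,T]\times\R$, and $\tilde u(T)=u_d$.

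For small $H$, the function $\tilde u$ takes values in $[\umin,\umax]$. Then $\tilde X(t):=\tilde N(t)^{-1}$ belongs to $\mathcal X$ and
\[
\partial_t\tilde X-v(W[\tilde X])=-(R/\tilde u)(t,\tilde X).
\]
Choose the control $u_o:=\tilde u(0)$. By Lemma \ref{lem:comp}, a primitive of $u_H(T)-u_d$ is bounded by $CH^n$. By the last assertion of Proposition \ref{prop:smoothing}, the derivative of $u_H(T)-u_d$ is bounded by $C/H$. Interpolation gives $\|u_H(T)-u_d\|_{L^\infty(\R)}\le CH^{(n-1)/2}$, and $n$ is arbitrary.
\end{proof}

The derivatives of the controls used in (ii) are uniformly bounded and supported in a fixed compact set. These controls therefore satisfy the one-sided Lipschitz and total variation constraints of \cite{FHN} when the constants in those constraints are large enough.

\section{Exact attainability in the \emph{nonlocal-to-local} limit}
We call a function $u_d:\R\to\R$ \emph{uniformly analytic} if it has a bounded holomorphic extension to a strip $S_r:=\{x\in\mathbb C:|\operatorname{Im}x|<r\}$ for some $r>0$.

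\subsection{Analytic targets are attainable}
We use the abstract Cauchy--Kovalevskaya theorem of Nirenberg and Nishida \cite{N} in the following form. Let $(E_r)_{0<r\le r_0}$ be Banach spaces with $E_r\subset E_{r'}$ and $\|\cdot\|_{r'}\le\|\cdot\|_r$ for $r'<r$. Suppose that, for $r'<r\le r_0$, a map $F$ sends $\{\|\varphi\|_r<R\}$ into $E_{r'}$, and
\begin{equation}\label{eq:CK}
\|F(\varphi)-F(\psi)\|_{r'}\le\frac{L\,\|\varphi-\psi\|_r}{r-r'},\qquad \|F(0)\|_{r'}\le\frac L{r_0-r'}.
\end{equation}
Then there is $T_0>0$, depending only on $L,R,r_0$, such that the problem $\dot\varphi=F(\varphi)$, $\varphi(0)=0$ has a solution in $C^1([-T_0,T_0];E_{r_0/2})$ with $\|\varphi(t)\|_{r_0/2}<R$.

\begin{theorem}[Sufficiency of analyticity]\label{thm:suff}
Let $v$ be analytic in a neighbourhood of $[0,\umax]$. Let $u_d$ be uniformly analytic, with $\umin<\inf u_d\le\sup u_d<\umax$. Then there is $T_0>0$ such that, for all $T\in\,]0,T_0]$ and all $H>0$, some $u_o\in\Uad$ gives $u_H(T)=u_d$ on $\R$.
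\end{theorem}

\begin{proof}
Let $\Omega_R$ be the complex $R$-neighbourhood of $[0,\umax]$. Choose $R$ smaller than the distance between the range of $u_d$ and $\{\umin,\umax\}$, and such that $v$ is bounded and holomorphic on $\Omega_{3R}$. By Cauchy's estimate, $u_d(S_{r_0})\subset\Omega_R$ for some $r_0>0$.

Let $E_r$ be the space of bounded holomorphic functions on $S_r$ that are real on $\R$, with the supremum norm. Set
\[
F(\varphi):=-\partial_x\big[(u_d+\varphi)\,v\big((u_d+\varphi)*\eta_H\big)\big].
\]
Convolution with $\eta_H$ is an average of real translations. It has norm one on $E_r$, and it preserves the property of taking values in the convex set $\Omega_{2R}$. Cauchy's estimate therefore gives \eqref{eq:CK} with $L$ independent of $H$. For $T\le T_0$, the function $u_d+\varphi(t-T)$ is a classical solution of the equation in \eqref{eq:nonlocal} on $[0,T]\times\R$. It takes values in $[\umin,\umax]$ and equals $u_d$ at time $T$. By uniqueness, its initial value is the required control.
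\end{proof}

\subsection{The exponential kernel: attainable targets are analytic}
In this subsection we assume
\begin{itemize}
\item[$\bm{(E)}$] $\umax=1$, $v(u)=1-u$ and $\eta(x)=e^x\chi_{]-\infty,0]}(x)$.
\end{itemize}
The value $\umin=0$ is allowed unless stated otherwise. For this kernel, \eqref{eq:nonlocal} is equivalent to a relaxation system \cite{BS}. In Lagrangian coordinates it is linearized by a substitution of Hopf--Cole type, of the kind that Thomas \cite{T} introduced for ion exchange. We give a direct derivation that allows vacuum. Let
\[
K(\zeta):=\sum_{n\ge0}\frac1{(n!)^2}\Big(\frac{T\zeta}{H^2}\Big)^n=I_0\big(2\sqrt{T\zeta}/H\big),
\]
where $I_0$ is the modified Bessel function. The function $K$ is entire, its Taylor coefficients are positive, and
\begin{equation}\label{eq:K}
\lim_{H\to0^+}H\log K(\zeta)=2\sqrt{T\zeta}\qquad\text{for }\zeta>0.
\end{equation}

\begin{lemma}\label{lem:HC}
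Assume $\bm{(E)}$ and let $u_o\in\Uad$ be nonzero. Let $N_H$ be a primitive of $u_H(T)$, and let $]z_-,z_+[$ be the interior of its range. For $z$ in this interval put
\[
X_H(z):=\min\{x:N_H(x)\ge z\},\qquad \Theta(z):=e^{-X_H(z)/H}.
\]
Then there is a nonincreasing function $\theta:\,]z_-,+\infty[\,\to[0,+\infty[$ such that
\begin{equation}\label{eq:HC}
\Theta(z)=\theta(z)+\int_z^\infty K'(z'-z)\,\theta(z')\dd z'\qquad\text{for }z\in\,]z_-,z_+[.
\end{equation}
\end{lemma}

\begin{proof}
Let $w:=u_H*\eta_H$, and let $X(t,z)$ be the trajectory of $1-w$ with $X(T,z)=X_H(z)$. By Theorem \ref{thm:wp}, the increasing map $X(t,\cdot)$ carries the Lebesgue measure on $]z_-,z_+[$ to $u_H(t)\dd x$. Hence
\[
w(t,X(t,z))=\frac1H\int_z^{z_+}e^{(X(t,z)-X(t,z'))/H}\dd z'.
\]
Set $\theta(t,z):=e^{(t-T-X(t,z))/H}$ for $z<z_+$, and $\theta(t,z):=0$ for $z\ge z_+$. Since $\partial_t\theta=w(t,X)\,\theta/H$ for $z<z_+$, we obtain the linear equation
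\begin{equation}\label{eq:linear}
\partial_t\theta(t,z)=\frac1{H^2}\int_z^\infty\theta(t,z')\dd z'.
\end{equation}
From $u_H\le1$ we get $X(t,z')-X(t,z)\ge z'-z$ for $z'>z$. So, for every $z_*>z_-$, the norm $\sup_{z\ge z_*}e^{z/H}|\theta(t,z)|$ is bounded on $[0,T]$. The operator $\theta\mapsto\int_z^\infty\theta$ is bounded in this norm, and its $n$-th power has kernel $(z'-z)^{n-1}/(n-1)!$. Summing the exponential series gives \eqref{eq:HC} with $\theta:=\theta(0,\cdot)$.
\end{proof}

Formula \eqref{eq:HC} will provide holomorphic approximations of $e^{-X_d/H}$, where $X_d$ is the inverse of a primitive of the target. To take logarithms we must keep their zeros at a fixed distance from the real axis. This cannot be done with a single value of $H$, since shock profiles produce zeros at distance of order $H$. The next lemma achieves it by comparing $H$ with $H/2$. We write $B_\rho$ for the complex disc of radius $\rho$ centred at $0$.

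\begin{lemma}[A criterion for analyticity]\label{lem:crit}
Let $\rho,b,H_*>0$, and let $Y:\,]-\rho,\rho[\,\to\R$ satisfy $Y(0)=0$. Assume that for every $H\in\,]0,H_*]$ there is a holomorphic function $g_H$ on $B_\rho$, real on the real axis, such that
\begin{equation}\label{eq:g}
|g_H|\le e^{b/(8H)}\ \text{ on }B_\rho,\qquad
|g_H-e^{-Y/H}|\le e^{-b/H}\ \text{ on }]-\rho,\rho[.
\end{equation}
Then there is $\sigma>0$, depending only on $\rho,b,H_*$, such that the restriction of $Y$ to $]-\sigma,\sigma[$ has a holomorphic extension to $B_\sigma$ bounded by $b$.
\end{lemma}

\begin{proof}
Let $G_H:=g_{H/2}-g_H^2$. On $B_\rho$ we have $|G_H|\le2e^{b/(4H)}$. On the real diameter both terms approximate $e^{-2Y/H}$, so
\[
|G_H|\le e^{-2b/H}+e^{-b/H}\big(2e^{b/(8H)}+e^{-b/H}\big)\le4e^{-7b/(8H)}.
\]
In either half-disc, the harmonic measure of the diameter at $z$ equals $1-\frac2\pi\big|\arg\frac{\rho+z}{\rho-z}\big|$. This is at least $1/2$ for $|z|\le\rho/3$. The two-constants theorem gives
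\begin{equation}\label{eq:G}
|G_H|\le3e^{-5b/(16H)}\qquad\text{on }B_{\rho/3}.
\end{equation}

Put $h:=\min\{H_*,b/32\}$, $h_n:=2^{-n}h$ and $\sigma:=\frac\rho8e^{-b/(8h)}$. We construct holomorphic functions $Y_n$ on $B_\sigma$, real on the real axis, with
\begin{equation}\label{eq:Yn}
g_{h_n}=e^{-Y_n/h_n},\qquad |Y_n|\le h_0+\dots+h_n\le b/16.
\end{equation}
We have $|g_h(0)-1|\le1/4$, and Cauchy's estimate gives $|g_h-g_h(0)|\le1/4$ on $B_\sigma$. Since $|\log(1+s)|\le1$ for $|s|\le1/2$, the function $Y_0:=-h\log g_h$ satisfies \eqref{eq:Yn}.

Suppose that $Y_n$ has been constructed. Then $|g_{h_n}|^2\ge e^{-b/(8h_n)}$ on $B_\sigma$. By \eqref{eq:G}, the function $s_n:=G_{h_n}/g_{h_n}^2$ satisfies
\[
|s_n|\le3e^{-3b/(16h_n)}\le3e^{-6}<1/2.
\]
Since $g_{h_{n+1}}=g_{h_n}^2(1+s_n)$, we may take $Y_{n+1}:=Y_n-h_{n+1}\log(1+s_n)$.

The bound $|Y_{n+1}-Y_n|\le h_{n+1}$ shows that $Y_n$ converges uniformly on $B_\sigma$. At real points, \eqref{eq:g} and \eqref{eq:Yn} give $|e^{(Y_n-Y)/h_n}-1|\le e^{-15b/(16h_n)}$. Hence the limit extends $Y$.
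\end{proof}

\begin{theorem}[Necessity of analyticity]\label{thm:nec}
Assume $\bm{(E)}$ and $\umin\ge0$. Suppose that $m_H(u_d)=O(e^{-c/H})$ as $H\to0^+$, for some $c>0$. Then there is an open set $\mathcal O\subset I$ such that, up to a null set, $u_d$ is positive and real analytic on $\mathcal O$ and vanishes on $I\setminus\mathcal O$. The set $\mathcal O$ contains every open subinterval of $I$ on which $u_d$ is bounded away from zero. In particular, $\mathcal O=I$ if $\umin>0$.
\end{theorem}

The exception at vacuum is needed. The shock $\frac12\chi_{\{x>t/2\}}$ of \cite[Example 1.1]{FHN} solves \eqref{eq:nonlocal} for every $H$, because each vehicle sees the constant density $1/2$ ahead of it.

\begin{proof}
After decreasing $c$, we may choose for every $H\le H_0$ a control with error at most $\eps:=e^{-c/H}$. In particular $\umin\le u_d\le1$, and we may assume that $u_d$ is not zero. Let $N_d$ and $N_H$ be the primitives of $u_d$ and $u_H(T)$ that vanish at $x_1$. On $J:=\,]0,N_d(x_2)[$ define $X_d(z):=\min\{x\in\bar I:N_d(x)\ge z\}$. Since $|N_H-N_d|\le\eps$ on $\bar I$,
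\begin{equation}\label{eq:sandwich}
X_d(z-\eps)\le X_H(z)\le X_d(z+\eps)\qquad\text{whenever }z\pm\eps\in J.
\end{equation}

We claim that $X_d$ is analytic near every $z_0$ for which there are $\Lambda,R>0$ with
\begin{equation}\label{eq:pointlip}
[z_0-R,z_0+R]\subset J,\qquad |X_d(z)-X_d(z_0)|\le\Lambda|z-z_0|\ \text{ for }|z-z_0|\le R.
\end{equation}
Translate $z$ and $x$ so that $z_0=0$ and $X_d(0)=0$. Fix $\rho>0$ so small that, with $b:=\frac12\sqrt{T\rho}$,
\begin{equation}\label{eq:rho}
12\rho\le R,\qquad 24\Lambda\rho\le b,\qquad 4b\le c.
\end{equation}
Take $H$ so small that $\eps\le\rho/2$, and let $\Theta,\theta$ be as in Lemma \ref{lem:HC}. By \eqref{eq:sandwich}--\eqref{eq:rho},
\begin{equation}\label{eq:Theta}
\Theta(-2\rho)\le e^{3\Lambda\rho/H}\le e^{b/(8H)},\qquad
\Theta(-11\rho)\le e^{12\Lambda\rho/H}\le e^{b/(2H)}.
\end{equation}

\noindent\textbf{The contribution of distant vehicles is holomorphic.}
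Define
\[
g_H(z):=\int_{2\rho}^\infty K'(z'-z)\,\theta(z')\dd z'.
\]
For complex $|z|\le2\rho$ and $z'\ge2\rho$, the positivity of the coefficients of $K$ gives $|K'(z'-z)|\le K'(z'+2\rho)$. By \eqref{eq:HC} and \eqref{eq:Theta}, the function $g_H$ is holomorphic on $B_{2\rho}$ and
\begin{equation}\label{eq:gbound}
|g_H|\le\Theta(-2\rho)\le e^{b/(8H)}.
\end{equation}
It is real on the real axis.

\noindent\textbf{The contribution of nearby vehicles is small.}
For real $|z|\le2\rho$, formula \eqref{eq:HC}, the monotonicity of $\theta$ and $K(0)=1$ give
\[
0\le\Theta(z)-g_H(z)=\theta(z)+\int_z^{2\rho}K'(z'-z)\,\theta(z')\dd z'\le\theta(-2\rho)\,K(4\rho).
\]
Now evaluate \eqref{eq:HC} at $-11\rho$ and keep only the part of the integral with $z'\le-2\rho$. This gives $\Theta(-11\rho)\ge\theta(-2\rho)K(9\rho)$. By \eqref{eq:K}, $H\log\big(K(4\rho)/K(9\rho)\big)\to-4b$. Therefore, for small $H$,
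\begin{equation}\label{eq:near}
0\le\Theta(z)-g_H(z)\le e^{b/(2H)}\,\frac{K(4\rho)}{K(9\rho)}\le e^{-3b/H}\qquad\text{for real }|z|\le2\rho.
\end{equation}

\noindent\textbf{Analyticity of $X_d$.}
Let $z$ be real with $|z|<\rho$. By \eqref{eq:sandwich},
\[
\Theta(z+\eps)\le e^{-X_d(z)/H}\le\Theta(z-\eps).
\]
By \eqref{eq:gbound} and Cauchy's estimate, $|g_H'|\le\frac2\rho e^{b/(8H)}$ on $B_{3\rho/2}$. Using \eqref{eq:near} and $\eps\le e^{-4b/H}$, we find
\[
|g_H(z)-e^{-X_d(z)/H}|\le e^{-3b/H}+\frac2\rho\,e^{-4b/H}e^{b/(8H)}\le e^{-b/H}
\]
for all $H\le H_*$. Here $H_*$ depends only on $T,\rho,c,H_0$. Lemma \ref{lem:crit} with $Y=X_d$ proves the claim.

\noindent\textbf{Return to the density.}
Let $Z\subset J$ be the open set of points near which $X_d$ is analytic. The monotone function $X_d$ is differentiable a.e., and \eqref{eq:pointlip} holds at each point of differentiability. Thus $Z$ has full measure in $J$.

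On $Z$ we have $X_d'\ge1$, because $u_d\le1$. Hence $\mathcal O:=X_d(Z)$ is open. The identity $N_d(X_d(z))=z$ shows that $N_d$ is analytic on $\mathcal O$, with positive derivative. Moreover $\int_{\mathcal O}u_d=|Z|=|J|=\int_Iu_d$, so $u_d=0$ a.e. outside $\mathcal O$. Finally, if $u_d$ is bounded away from zero on an open interval, then $X_d$ is Lipschitz continuous on the image of that interval under $N_d$, and \eqref{eq:pointlip} holds at all points of the image.
\end{proof}

We can now characterize the targets that remain attainable in the limit.

\begin{theorem}[Characterization of attainable targets]\label{thm:char}
Assume $\bm{(E)}$, and let $u_d\in L^\infty(\R)$ satisfy $0<\umin<\operatorname{ess\,inf}u_d\le\operatorname{ess\,sup}u_d<1$. The following are equivalent.
\begin{itemize}
\item[(a)] There are $T,H_0>0$ such that, for every $H\in\,]0,H_0]$, some $u_o\in\Uad$ gives $u_H(T)=u_d$ a.e. on $\R$.
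\item[(b)] $u_d$ agrees a.e. with a uniformly analytic function.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} shows that (b) implies (a). Assume (a), and let $X_d\in\mathcal X$ be the inverse of a primitive of $u_d$. The proof of Theorem \ref{thm:nec} applies at every $z_0\in\R$ with $\Lambda=1/\umin$ and $R=c=1$. Hence $X_d-X_d(z_0)$ extends holomorphically to $z_0+B_\sigma$ and is bounded there by $b$, where $\sigma$ and $b$ do not depend on $z_0$.

By Cauchy's estimate, $|X_d'-X_d'(z_0)|\le1/2$ on a smaller disc $z_0+B_{2r}$, with $r$ independent of $z_0$. Since $X_d'(z_0)\ge1$, the map $X_d$ is injective on this disc, and its image contains $X_d(z_0)+B_r$. The derivative of its inverse extends $u_d$ to $X_d(z_0)+B_r$ and is bounded by $2$. These extensions agree on overlaps by the identity theorem. They define a bounded holomorphic function on $S_r$.
\end{proof}

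\begin{remark}
The condition $s>1$ for $j=0$ in Theorem \ref{thm:smooth}(i) is sharp. Assume $\bm{(E)}$ and let $0<\umin\le u_1<u_2\le1$. The function
\[
\theta(t,z)=e^{(u_1t-z/u_1)/H}+e^{(u_2t-z/u_2)/H}
\]
solves \eqref{eq:linear}. Hence $X=t-H\log\theta$ lies in $\mathcal X$ and solves \eqref{eq:lagr}. The corresponding density is a travelling wave of width $H$ that tends exponentially to $u_1$ on the left and to $u_2$ on the right. Therefore the step from $u_1$ to $u_2$ satisfies $m_H=O(H)$.
\end{remark}

\section{Conclusion}
Nonlocal control problems approximate local ones, but the targets that they attain for all small $H$ form a much smaller class. Away from vacuum, such targets have a one-sided unique continuation property (Theorem \ref{thm:uc}). They are $C^\infty$ when $v$ is smooth and $\eta'\in BV$ (Theorem \ref{thm:smooth}), and analytic for the exponential kernel with $v(u)=1-u$ (Theorem \ref{thm:nec}). In the other direction, under the hypotheses of Theorem \ref{thm:smooth}(ii), a correction of the control makes the tracking error smaller than every power of $H$.

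Two questions are left open. The first is whether analyticity is necessary for every analytic speed and every kernel satisfying $\bm{(\eta)}$; our proof depends on the linear equation \eqref{eq:linear}. The second is to find the largest time $T$ at which a given analytic target is attained for all small $H$.

\end{document}
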